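\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Detection of Many Communities from Labels\\ on Arbitrary Locally Tree-like Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of hidden communities from labels carried by the edges of a graph that is fixed rather than random. The number of communities and the label distributions are arbitrary. The graph has bounded degrees and is locally tree-like, with no assumption on the rate of convergence to its limiting tree. We show that the threshold at which belief propagation becomes sensitive on this tree is always attained in polynomial time. Above it, the presence of communities can be tested with exponentially small error on every such graph, and the communities can be partially reconstructed as soon as the graph is an expander, however weak. Both conclusions survive adversarial corruption of a small constant fraction of the labels. Combined with recent results on trees, this gives the exact threshold for synchronization over groups of order three and four on all regular expanders of diverging girth. The proof replaces the counting of long paths in a random graph by a cross-validation argument at bounded radius.
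\end{abstract}

\section{Introduction}

In many clustering problems, the pairs of individuals for which data exist are dictated by geography, cost or experimental design. Information about the communities then lies in what is observed on these pairs: a rating, a comparison, a relative measurement. The labelled stochastic block model of Heimlicher, Lelarge and Massouli\'e \cite{HLM} represents each observation by a label whose distribution depends on the communities of the two individuals.

For two symmetric communities, \cite{HLM} identified a parameter $\tau$, the product of the growth rate of a tree and the strength of one label. On the tree, belief propagation becomes sensitive to noise at $\tau=1$, and the type of the root becomes recoverable at the same point. The conjecture that $\tau=1$ is also the threshold on a random graph has since been proved. The tree reconstruction problem of \cite{HLM} is posed on an arbitrary fixed tree, however, and that paper asks both for an extension to more communities and for an understanding of how thresholds on trees relate to thresholds on graphs. This suggests a stronger question. \emph{Does sensitivity on a tree make communities detectable on every graph that locally resembles this tree?}

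There is reason for doubt. Local resemblance only controls balls of bounded radius, and in the cases of interest the labels in such a ball are exactly i.i.d., whether or not communities exist. The proofs for random graphs reach beyond this scale by averaging over the graph to count long paths. On a fixed graph we know nothing about these paths.

We show that the answer is nevertheless positive, for any number of communities and any labels. As a simple instance, take $q$ equally likely communities, with labels drawn from $\mu$ within a community and from $\nu$ across. On every $d$-regular expander of large enough girth, partial reconstruction is possible in polynomial time when
\begin{equation}\label{eq:simple}
\frac{d-1}{q}\sum_\ell\frac{(\mu(\ell)-\nu(\ell))^2}{\mu(\ell)+(q-1)\nu(\ell)}>1 .
\end{equation}
To test for the presence of communities, expansion is not needed.

Section~\ref{sec:model} states the general result. Section~\ref{sec:tree} shows that sensitivity yields a linear statistic of distant types which is informative although its coefficients are tiny. Section~\ref{sec:cv}, the core of the paper, uses this to validate all candidate solutions simultaneously against the observed labels. The algorithms follow in Section~\ref{sec:algo}. Matching impossibility results are given in Section~\ref{sec:sharp}, and Section~\ref{sec:end} concludes.

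\section{Related Work}

On random graphs, the negative half of the conjecture of \cite{HLM} is due to Lelarge, Massouli\'e and Xu \cite{LMX}, and the positive half follows from the spectral analysis of Stephan and Massouli\'e \cite{SM}. For many communities, Abbe and Sandon \cite{AS} attained the Kesten--Stigum threshold predicted by Decelle et al.\ \cite{DKMZ}. The closest result to ours is that of Liu, Mohanty and Raghavendra \cite{LMR}. They express instability of belief propagation through the spectral radius of a finite operator, as we do, and prove that it implies detection and recovery in a general class of random factor graphs. All these proofs use the randomness of the graph.

On fixed graphs, Abbe and Boix \cite{AB} and Polyanskiy and Wu \cite{PW} prove impossibility results by comparison with percolation. Positive results for group-valued labels include exact recovery at large degree \cite{ABBS} and partial recovery on grids at low noise \cite{AMMSS}. The trace method handles random signs on a fixed regular graph when balls of radius much larger than $(\log\log n)^2$ contain at most one cycle \cite{MOP}. For percolation itself, the threshold on expanders is determined by the local limit \cite{ABS,BNP,ABSa}; those results are the model for our statement.

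Several of our ingredients are borrowed. The statistic of Section~\ref{sec:tree} is a matrix version of the Kesten--Stigum census, weighted by a flow as in Evans et al.\ \cite{EKPS}. Hopkins and Steurer \cite{HS} use held-out edges to select among candidate partitions. Low-dimensional subspaces and semidefinite programs with a delocalization constraint appear in robust recovery on random graphs \cite{MRW,HHMRS}, and \cite{HHMRS} approximates the non-backtracking eigenvector by a census of bounded depth. The passage from local to global correlation on expanders is as in \cite{AKKSTV}. What is new is the cross-validation bound of Theorem~\ref{th:cv}, which takes the place of any spectral estimate on the noise.

\section{Model description and main result}\label{sec:model}

\paragraph{The graph.}
Let $G_n=(V,E)$ be a deterministic simple graph with $n$ nodes and degrees at most $D$. The $k$-ball of a node is the subgraph induced by the nodes within distance $k$ of it. We assume that $G_n$ converges locally to a random tree $\TT$ with root $o$: for every fixed $k$, the $k$-ball of a uniform node converges in law to that of $o$. The graphs are \emph{expanders} if, for some fixed $h>0$, at least $h|S|$ edges leave every set $S$ of at most $n/2$ nodes.

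In a rooted tree, write $|u|$ for the depth of $u$. For $0<\beta<1$, a \emph{$\beta$-flow} is a function $f$ on the nodes such that $0\le f(u)\le\beta^{|u|}$ and $f(u)$ is the sum of $f$ over the children of $u$. Its \emph{strength} is $f(o)$. A flow \emph{of depth $R$} is defined only for $|u|\le R$, and the sum rule is required only for $|u|<R$. The branching number $\br(\TT)$ is the supremum of $1/\beta$ over those $\beta$ admitting a non-zero flow, or $1$ if there is none \cite{LP}. We let $\lambda$ be its essential supremum. Thus $\lambda=d-1$ for $d$-regular graphs, and $\lambda$ is the mean offspring for a supercritical Galton--Watson limit.

\paragraph{The labels.}
The types $\sigma_v\in\{1,\dots,q\}$ are i.i.d.\ with a law $\pi$ of full support. Given the types, each edge $uv$ independently receives a label $L_{uv}$ in a finite set, with law $\mu_{\sigma_u\sigma_v}$. Labels may be directional: $L_{vu}=\overline{L_{uv}}$ for an involution $\ell\mapsto\bar\ell$, possibly the identity, with $\mu_{ji}(\bar\ell)=\mu_{ij}(\ell)$. We assume that
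\begin{equation}\label{eq:bal}
\sum_j\pi_j\,\mu_{ij}(\ell)=p(\ell)>0\quad\text{does not depend on } i .
\end{equation}
If this sum depends on $i$, a single label is already correlated with the type of its endpoint, and partial reconstruction is trivial. We write $\PP$ for the law of the model and $\PP_0$ for the law under which the labels are i.i.d.\ with distribution $p$. By (\ref{eq:bal}), the labels on any subtree of $G_n$ have the same law under both.

\paragraph{The threshold.}
Choose $\varphi:\{1,\dots,q\}\to\RR^{q-1}$ with mean zero and identity covariance under $\pi$. Put $B=\max_i|\varphi(i)|$ and $\varphi_u=\varphi(\sigma_u)$. By (\ref{eq:bal}) we can write
\begin{equation}\label{eq:M}
\mu_{ij}(\ell)=p(\ell)\left(1+\varphi(i)^\top M_\ell\,\varphi(j)\right),\qquad
M_\ell=\EE\left[\varphi_u\varphi_v^\top\mid L_{uv}=\ell\right].
\end{equation}
These matrices need not commute. They satisfy $\|M_\ell\|\le1$, $M_{\bar\ell}=M_\ell^\top$ and $\sum_\ell p(\ell)M_\ell=0$. Since $p(\bar\ell)=p(\ell)$, the map
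$$\MM(X)=\sum_\ell p(\ell)\,M_\ell XM_\ell^\top$$
is self-adjoint for the Frobenius inner product. Let $\rho\le1$ be its spectral radius, and define
$$\tau:=\lambda\rho .$$
In the example of the introduction, $M_\ell$ is the scalar $(\mu(\ell)-\nu(\ell))/(\mu(\ell)+(q-1)\nu(\ell))$, and $\tau>1$ is Condition (\ref{eq:simple}). For $q=2$ this is the parameter of \cite{HLM} with equal connectivities. Unequal connectivities are represented by a label meaning ``no interaction''.

As in \cite{AS}, reconstruction means finding a set $S\subset V$ in which some type is over- or under-represented. We measure this by
$$\ov(S)=\max_i\frac1n\Big|\#\{v\in S:\sigma_v=i\}-\pi_i|S|\Big| .$$
For uniform $\pi$, assigning one type to $S$ and another to its complement classifies a fraction at least $1/q+\ov(S)-o(1)$ of the nodes correctly, up to a permutation of the types.

\begin{theorem}\label{th:main}
Suppose that $\tau>1$. There is $c>0$ such that the following holds for all large $n$.
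\begin{enumerate}
\item A randomized polynomial-time test distinguishes $\PP$ from $\PP_0$ with both error probabilities at most $e^{-cn}$.
\item If the graphs are expanders, a randomized polynomial-time algorithm returns a set $S$ with $\ov(S)\ge c$, with probability at least $1-e^{-cn}$.
\end{enumerate}
Both statements remain true if an adversary who sees the types and labels alters up to $cn$ labels.
\end{theorem}

The algorithms receive $G_n$ and the labels. They use constants that depend on $\pi$, the $\mu_{ij}$, $D$, the law of $\TT$ and, in the second part, $h$. The proof uses tree-likeness only up to a fixed radius, so for $d$-regular graphs it suffices that the girth exceed a constant depending on these parameters.

We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(n)}$. We generate each label from the types of its endpoints and an independent uniform variable, so that all the randomness consists of independent variables attached to nodes and edges. A \emph{local average} is an average over the nodes of uniformly bounded functions of the variables within a fixed distance. By McDiarmid's inequality, a local average is w.o.p.\ within any fixed tolerance of its mean.

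\section{Belief propagation sensitivity and census on labelled trees}\label{sec:tree}

For nodes $u,v$ of a tree, let $M_{uv}$ be the ordered product of the matrices $M_\ell$ along the path from $u$ to $v$. The labels on a tree are i.i.d., so if this path has length $k$, then for every $y\in\RR^{q-1}$,
\begin{equation}\label{eq:prod}
\EE|M_{uv}^\top y|^2=y^\top\MM^k(I)\,y\le q\rho^k|y|^2 .
\end{equation}

Write the belief at node $u$ as $\pi_i(1+m_u^\top\varphi(i))$. Belief propagation makes the belief at $w$ proportional to $\pi_i\prod_u(1+\varphi(i)^\top M_{wu}m_u)$, where $u$ ranges over the children of $w$. At the uninformative fixed point this linearizes to $m_w=\sum_uM_{wu}m_u$. The sensitivity of the root to independent noise at depth $k$, in the sense of \cite{HLM}, is therefore
$$\chi(k)=\sum_{|u|=k}\|M_{ou}\|_F^2 .$$

\begin{proposition}\label{pr:sens}
On a fixed tree $\TT$, if $\rho\,\br(\TT)>1$, then $\chi(k)\to\infty$ with positive probability. If $\rho\limsup_k\#\{u:|u|=k\}^{1/k}<1$, then $\chi(k)\to0$ almost surely.
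\end{proposition}

On regular and Galton--Watson trees, $\tau=1$ is thus the sensitivity threshold. We derive the proposition from the proof of a lemma which is all that we shall need about trees.

The map $\MM$ preserves positive semidefinite matrices. By the Perron--Frobenius theorem for positive maps \cite{EH}, there is a real $Q\succeq0$ with $\MM(Q)=\rho Q$ and $\|Q\|=1$. Fix a unit vector $\zeta$ with $Q\zeta=\zeta$. Fix also $\beta\in(0,\rho)$, and $\delta_0\in(0,1)$ such that $\alpha:=\beta/((1-\delta_0)\rho)<1$.

Let $f$ be a $\beta$-flow of depth $R$. Let $H$ be a set of \emph{held-out} nodes, containing each node with probability $\delta\le\delta_0$, independently of everything else. Put $\xi_u=(1-\delta)^{-|u|}$ if the path from $o$ to $u$ has no node other than possibly $o$ in $H$, and $\xi_u=0$ otherwise. Define
$$c_u^H=f(u)\rho^{-|u|}\xi_u\,QM_{ou}^\top\zeta,\qquad Z_k^H=\sum_{|u|=k}(c_u^H)^\top\varphi_u .$$
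We write $Z_k$ for the same sum with every $\xi_u$ replaced by $1$, and call $Z_R$ the \emph{census}.

\begin{lemma}\label{le:census}
There are a constant $C$ and a function $\gamma(\delta)$ tending to $0$ as $\delta\to0$, both independent of the tree, of $f$ and of $R$, such that
\begin{align*}
&\text{\rm(a)}\ \ \EE[Z_R\,\varphi_o]=f(o)\,\zeta, &&\text{\rm(b)}\ \ \EE Z_R^4\le C,\\
&\text{\rm(c)}\ \ \EE\sum_{|u|=R}|c^H_u|^2\le C\alpha^R, &&\text{\rm(d)}\ \ \EE(Z_R^H-Z_R)^2\le\gamma(\delta).
\end{align*}
\end{lemma}

\begin{proof}
We let $C$ vary from line to line. We have $\sum_{|u|=k}f(u)=f(o)\le1$, hence $\sum_{|u|=k}f(u)^2\le\beta^k$. Together with (\ref{eq:prod}) and $\EE\xi_u^2=(1-\delta)^{-|u|}$, this gives (c).

For a node $u$ with parent $w$, equation (\ref{eq:M}) gives $\EE[M_{wu}Q\varphi_u\mid\sigma_w]=\MM(Q)\varphi_w=\rho Q\varphi_w$. Reveal the nodes in breadth-first order, each with its type, its membership of $H$ and the label to its parent. The variables
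$$Y_u=f(u)\rho^{-|u|}\xi_w\,\zeta^\top M_{ow}\left(\frac{\one\{u\notin H\}}{1-\delta}M_{wu}Q\varphi_u-\rho Q\varphi_w\right)$$
are then martingale differences, and the sum rule for $f$ gives $Z^H_k-Z^H_{k-1}=\sum_{|u|=k}Y_u$. Since $Z_0=f(o)\zeta^\top\varphi_o$, taking $\delta=0$ proves (a).

We have $|Y_u|\le Cf(u)\rho^{-|u|}\xi_w|M_{ow}^\top\zeta|$, so $\sum_{|u|=k}\EE Y_u^2\le C\alpha^k$. Thus, for $k\le R$, both $\EE(Z_R^H-Z_k^H)^2$ and $\EE(Z_R-Z_k)^2$ are at most $C\alpha^k$. Minkowski's inequality gives
$$\EE(Z_k^H-Z_k)^2\le B^2\rho^{-2k}\left((1-\delta)^{-k}-1\right).$$
Hence (d) holds with $\gamma(\delta)=C\inf_{k\ge0}\{\alpha^k+\rho^{-2k}((1-\delta)^{-k}-1)\}$; values $k>R$ are covered by applying the last display at $R$.

For (b), take $\delta=0$ and let $\Sigma_k=\sum_{|u|=k}f(u)\rho^{-k}|M_{ou}^\top\zeta|^2$. Expand $\Sigma_k^2$ and group the pairs of nodes by their last common ancestor $w$. The two paths below $w$ carry independent labels, and $|M_{ow}^\top\zeta|\le1$. So (\ref{eq:prod}) gives
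\begin{equation}\label{eq:Sigma}
\EE\Sigma_k^2\le q^2\sum_wf(w)^2\rho^{-2|w|}\,\EE|M_{ow}^\top\zeta|^4\le q^3\sum_wf(w)^2\rho^{-|w|}\le C .
\end{equation}
Moreover $\sum_{|u|=k}Y_u^2\le C(\beta/\rho)^k\Sigma_{k-1}$. The square function $\sum_uY_u^2$ is therefore bounded in $L^2$, and Burkholder's inequality yields (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sens}]
The second claim follows from (\ref{eq:prod}), which makes $\EE\chi(k)$ summable. For the first, take a non-zero $\beta$-flow with $\beta<\rho$. The sums $\Sigma'_k=\sum_{|u|=k}f(u)\rho^{-k}\zeta^\top M_{ou}QM_{ou}^\top\zeta$ form a non-negative martingale of mean $f(o)$, and $\Sigma'_k\le\Sigma_k\le(\beta/\rho)^k\chi(k)$. By (\ref{eq:Sigma}) this martingale is bounded in $L^2$, so its limit is positive with positive probability.
\end{proof}

\section{Cross-validation on the graph}\label{sec:cv}

Fix integers $2\le r\le R$, and let $\vec E$ be the set of oriented edges of $G_n$. For functions on $V$ or on $\vec E$ we use the normalized norms $\|x\|_k^k=\frac1n\sum|x|^k$ and the matching inner product.

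If the $R$-ball of $u$ is a tree and $w\ne u$ lies in it, let $[w\to u]\in\vec E$ be the last edge of the path from $w$ to $u$. Otherwise $[w\to u]$ is undefined. The \emph{branch} of $e=[w\to u]$ is the part of this ball that can be reached from $u$ without crossing $e$, rooted at $u$. Equip each branch with a $\beta$-flow of depth $R$ that depends only on the graph, and let $z_e$ be its census. Put $z_e=0$ on edges that have no branch.

The vector $z\in\RR^{\vec E}$ is correlated with the types, but it is not observed. We need a way to recognize vectors that resemble it. Let $\omega_{uv}=\omega_{vu}\ge0$ be deterministic weights with $\sum_v\omega_{uv}\le1$. Assume that they vanish unless $2\le\dist(u,v)\le r$ and the $R$-balls of $u$ and $v$ are trees. For such a pair, at distance $k$, put
$$\psi_{uv}=\rho^{-k}\zeta^\top M_{uv}\zeta,\qquad\bar\psi_{uv}=\EE[\psi_{uv}\mid\sigma_u,\sigma_v].$$
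Both are symmetric in $u,v$ and bounded by $\rho^{-r}$. Averaging (\ref{eq:M}) over the interior types shows that, given $\sigma_u$ and $\sigma_v$, the labels on the path have density $1+\varphi_u^\top M_{uv}\varphi_v$ with respect to $p^{\otimes k}$. Since $\psi_{uv}$ has mean zero under $p^{\otimes k}$,
\begin{equation}\label{eq:W}
\bar\psi_{uv}=\varphi_u^\top W_k\varphi_v,\quad\text{where}\quad y^\top W_ky':=\rho^{-k}\left\langle\zeta y^\top,\MM^k(\zeta y'^\top)\right\rangle_F .
\end{equation}
For $x\in\RR^{\vec E}$ define
$$\Psi(x)=\frac1n\sum_{u,v}\omega_{uv}\psi_{uv}\,x_{[v\to u]}x_{[u\to v]},\qquad
\Phi(x)=\frac1n\sum_{u,v}\omega_{uv}\bar\psi_{uv}\,x_{[v\to u]}x_{[u\to v]} .$$
The conditions on $\omega$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mass}
\frac1n\sum_{u,v}\omega_{uv}\,x_{[v\to u]}^4\le\|x\|_4^4,\qquad
\frac1n\sum_{u,v}\omega_{uv}\,|x_{[v\to u]}x_{[u\to v]}|\le\|x\|_4^2 .
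\end{equation}

The form $\Phi$ measures the agreement of $x$ with the types, and $\Psi$ is its observable counterpart. Simply maximizing $\Psi$ would overfit the labels. The next theorem provides a computable penalty that bounds the overfitting of every vector and almost vanishes at $z$.

\begin{theorem}\label{th:cv}
For every $r\ge2$ and $\epsilon\in(0,1)$ there is $R_0$ with the following property. For each fixed $R\ge R_0$, and any flows and weights as above, one can compute from the labels, in randomized polynomial time, a positive semidefinite quadratic form $\Pen$ on $\RR^{\vec E}$ such that w.o.p.\ under $\PP$,
\begin{equation}\label{eq:cv}
|\Psi(x)-\Phi(x)|\le\epsilon\|x\|_4^2+\Pen(x)\quad\text{for all }x\in\RR^{\vec E},
\end{equation}
and $\Pen(z)\le\epsilon$. Under $\PP_0$, inequality (\ref{eq:cv}) holds w.o.p.\ with $\Phi$ replaced by $0$.
\end{theorem}

The idea is to hold out a sparse set of nodes. By Lemma~\ref{le:census}, the remaining labels determine a subspace of small dimension that nearly contains $z$. Paths through held-out nodes are fresh data, which no delocalized vector near this subspace can overfit. One sparse set tests too few paths to connect the graph, so we use many sets and require the same vector to be close to all their subspaces.

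\begin{proof}
Put $\Xi=2\rho^{-r}$, $\eta=\epsilon/(100\,\Xi)$ and $C_1=2\Xi/\eta^2$. Choose $0<\delta\le\delta_0$ with $\gamma(\delta)\le\epsilon/(8C_1)$. It is essential that $C_1$ is fixed before $\delta$.

\emph{Step 1: one held-out set.}
Let $H$ contain each node independently with probability $\delta$. Say that $H$ \emph{tests} the pair $(u,v)$ if it contains the interior of the path between them but neither endpoint. This has probability $p_{uv}\ge p_*:=\delta^{r-1}(1-\delta)^2$. Let $\omega^H_{uv}=\omega_{uv}/p_{uv}$ if $H$ tests $(u,v)$, and $\omega^H_{uv}=0$ otherwise. Define
$$\|x\|_{H,k}^k=\frac1n\sum_{u,v}\omega^H_{uv}|x_{[v\to u]}|^k,\qquad
\NN_H(x)=\frac1n\sum_{u,v}\omega^H_{uv}(\psi_{uv}-\bar\psi_{uv})\,x_{[v\to u]}x_{[u\to v]} .$$
By symmetry and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lip}
|\NN_H(x)-\NN_H(y)|\le\Xi\,\|x-y\|_{H,2}\,\|x+y\|_{H,2}.
\end{equation}
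The mass $\frac1n\sum\omega^H_{uv}$ is a local average of mean at most $1$. It is thus at most $2$ w.o.p., in which case $\|x\|_{H,2}^2\le\sqrt2\,\|x\|_{H,4}^2$ for all $x$.

Let $\mathcal G_H$ be the $\sigma$-field generated by $H$, the types outside $H$, and the labels of the edges with no endpoint in $H$. Let $K_H$ be the matrix that sends $(y_u)_{u\in V}\in(\RR^{q-1})^V$ to the vector whose entry at $e$ is $\sum_{|u|=R}(c^H_u)^\top y_u$, computed in the branch of $e$. The row of $e$ is set to zero if $e$ has no branch or if the root of its branch is in $H$. Only paths that avoid $H$ contribute to $K_H$. Hence $K_H$ is $\mathcal G_H$-measurable, and it can be computed from $H$ and the labels.

For a constant $\kappa>0$ chosen below, let $U_H\subset\RR^{\vec E}$ be spanned by the $\lfloor\kappa n\rfloor$ leading left singular vectors of $K_H$, or by all of them if there are fewer. Put
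$$d_H(x)^2=\min_{y\in U_H}\|x-y\|_{H,2}^2 .$$
This is a positive semidefinite quadratic form in $x$.

\emph{Step 2: a uniform bound.}
We claim that, for a suitable $\kappa$ independent of $R$, w.o.p.
\begin{equation}\label{eq:one}
|\NN_H(x)|\le\frac\epsilon2\|x\|_{H,4}^2+C_1d_H(x)^2\quad\text{for all }x .
\end{equation}
Condition on $\mathcal G_H$. The types in $H$ and the uniform variables of the edges that touch $H$ remain independent, with their original laws. Every edge of a tested path touches $H$, so $\EE[\psi_{uv}\mid\mathcal G_H]=\bar\psi_{uv}$ for every tested pair.

Let $y$ be a $\mathcal G_H$-measurable vector, and let $[y]$ denote its entrywise truncation to $[-1/\eta,1/\eta]$. Then $\NN_H([y])$ has conditional mean zero. It is a function of at most $(D+1)n$ independent variables. Each of them affects only pairs within distance $r$ of it, and so changes $\NN_H([y])$ by $O(1/n)$. McDiarmid's inequality gives
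$$\PP\left(|\NN_H([y])|>\epsilon/4\mid\mathcal G_H\right)\le2e^{-c'n},$$
where $c'>0$ depends only on $D,r,\rho,\epsilon$ and $\delta$.

For the seminorm $\|\cdot\|_{H,2}$, the ball of radius $3$ in $U_H$ has a $\mathcal G_H$-measurable $\eta$-net with at most $(1+6/\eta)^{\kappa n}$ points. Choose $\kappa$ with $\kappa\log(1+6/\eta)\le c'/2$. Then w.o.p.\ $|\NN_H([y])|\le\epsilon/4$ for every point $y$ of the net.

To deduce (\ref{eq:one}), we may assume by homogeneity that $\|x\|_{H,4}=1$. If $d_H(x)\ge\eta$, then $|\NN_H(x)|\le2\Xi\le C_1d_H(x)^2$. Otherwise some point $y$ of the net has $\|x-y\|_{H,2}\le2\eta$. Truncation is a contraction, and $|x-[x]|\le\eta x^2$ entrywise, so $\|x-[y]\|_{H,2}\le3\eta$. By (\ref{eq:lip}),
$$|\NN_H(x)|\le\epsilon/4+3\eta(4+3\eta)\,\Xi\le\epsilon/2 .$$

\emph{Step 3: the census is close to $U_H$.}
Let $z^H$ be the image of $(\varphi_u)_{u\in V}$ under $K_H$. If $H$ tests $(u,v)$, then $z^H_{[v\to u]}$ is the variable $Z^H_R$ of the branch of $[v\to u]$. That variable depends on $H$ only through nodes off the path from $u$ to $v$. So the event that $H$ tests $(u,v)$ is independent of $Z_R^H-Z_R$, and Lemma~\ref{le:census}(d) gives $\EE\|z-z^H\|_{H,2}^2\le\gamma(\delta)$. This squared norm is a local average, so it is at most $\epsilon/(4C_1)$ w.o.p.

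Next, each singular value of $K_H$ not used in $U_H$ has square at most $\|K_H\|_F^2/(\kappa n)$. Since $\|\cdot\|_{H,2}^2\le\|\cdot\|_2^2/p_*$, we get
$$d_H(z^H)^2\le\frac{B^2}{p_*\kappa}\cdot\frac{\|K_H\|_F^2}{n} .$$
The last factor is a local average, of mean at most $DC\alpha^R$ by Lemma~\ref{le:census}(c). Choose $R_0\ge r$ such that $B^2DC\alpha^{R_0}/(p_*\kappa)\le\epsilon/(8C_1)$. Then $d_H(z^H)^2\le\epsilon/(4C_1)$ w.o.p. The two bounds give $C_1d_H(z)^2\le\epsilon$.

\emph{Step 4: many held-out sets.}
Draw independent copies $H_1,\dots,H_n$ of $H$ and set
$$\Pen(x)=\frac{C_1}n\sum_{i=1}^nd_{H_i}(x)^2 .$$
W.o.p.\ the conclusions of Steps 2 and 3 hold for all $H_i$, so that $\Pen(z)\le\epsilon$. By Hoeffding's inequality, w.o.p.\ also $|\frac1n\sum_i\omega^{H_i}_{uv}-\omega_{uv}|\le\eta\,\omega_{uv}$ for all $u,v$. Then (\ref{eq:mass}) and Jensen's inequality give
$$\Big|\Psi(x)-\Phi(x)-\frac1n\sum_i\NN_{H_i}(x)\Big|\le\eta\,\Xi\|x\|_4^2,\qquad
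\frac1n\sum_i\|x\|_{H_i,4}^2\le\sqrt{1+\eta}\,\|x\|_4^2 .$$
Averaging (\ref{eq:one}) over $i$ now proves (\ref{eq:cv}). Under $\PP_0$, a tested pair has $\EE_0[\psi_{uv}\mid\mathcal G_H]=0$, and Steps 1, 2 and 4 apply with $\bar\psi=0$.
\end{proof}

\section{Detection and reconstruction above the threshold}\label{sec:algo}

Assume from now on that $\tau>1$, and fix $\beta\in(1/\lambda,\rho)$. We shall draw the tested pairs from a random walk. Since $-\rho$ may be an eigenvalue of $\MM$, we use a walk that preserves parity. For $u\ne v$, let $P(u,v)$ be the number of paths of length two from $u$ to $v$, divided by $2D^2$. Complete the diagonal so that the rows sum to $1$. Then $P$ is symmetric, with spectrum in $[0,1]$. We need two facts about this walk before proving Theorem~\ref{th:main}.

Run the walk $(X_k)$ on $\TT$ from $o$, and let $\mathsf{Tr}$ be the event that $\TT$ is transient. Transience is invariant under rough isometries of bounded-degree graphs \cite[Chapter~2]{LP}, so on $\mathsf{Tr}$ we have $|X_k|\to\infty$. The edge $[X_k\to o]$ is then eventually equal to some $e_\infty$. Let $F_R(e)$ be the largest strength of a $\beta$-flow of depth $R$ on the branch of $e$. By compactness, on $\TT$ it decreases to the largest strength $F_\infty(e)$ of an infinite $\beta$-flow. A $\beta$-flow has finite energy, so $F_\infty(e)>0$ implies $\mathsf{Tr}$.

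\begin{lemma}\label{le:escape}
There is $c_0>0$ such that $\PP(\mathsf{Tr},\ F_\infty(e_\infty)\ge c_0)>4c_0$.
\end{lemma}

\begin{proof}
With positive probability $\TT$ carries a non-zero $\beta$-flow. As $\beta<1$, this flow cannot follow a single ray. So some node sends non-zero $\beta$-flows through two distinct neighbours. In a local limit, a property that almost surely fails at the root almost surely fails at every node \cite[Lemma~2.3]{AL}. Hence the root is such a node with positive probability. The subtree beyond the first neighbour is transient, so the walk escapes through it with positive probability. The flow through the second neighbour then shows that $F_\infty(e_\infty)>0$. It remains to take $c_0$ small.
\end{proof}

\begin{lemma}\label{le:part}
If $G_n$ is an expander, one can find in polynomial time a partition $V=V_1\cup V_2$ with $|V_1|,|V_2|\ge n/(D+1)$ and the following property. If $\Pi$ replaces a function by its average on each part, then for all $g$ and all $s\ge1$,
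$$\|(I-\Pi)P^sg\|_2^2\le\frac{16D^3}{h^2s}\|g\|_2^2 .$$
\end{lemma}

\begin{proof}
Start from any partition, and let $G'$ be the spanning subgraph formed by the edges between the two parts. Suppose that the Laplacian of $G'$ has second eigenvalue below $h^2/(8D)$. Cheeger's algorithm then finds a set $S$ of at most $n/2$ nodes left by fewer than $h|S|/2$ edges of $G'$. These are fewer than half of the edges of $G_n$ that leave $S$, so moving every node of $S$ to the other part enlarges $G'$. After at most $|E|$ rounds, the second eigenvalue is at least $h^2/(8D)$. In particular $G'$ is connected, which gives the bound on the sizes.

Given a function $y$ on $V$, keep its values on $V_1$, and give each node of $V_2$ the value of one of its neighbours in $G'$. The squared increments of the new function along $G'$ are squared increments of $y$ along distinct paths of length two. Their sum is at most $2D^2n\langle y,(I-P)y\rangle$. Apply the Poincar\'e inequality of $G'$, and repeat with the parts exchanged. This gives
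$$\|(I-\Pi)y\|_2^2\le32D^3h^{-2}\langle y,(I-P)y\rangle .$$
Take $y=P^sg$, and use $a^{2s}(1-a)\le1/(2s)$ for $a\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: constants.}
With $C$ from Lemma~\ref{le:census} and $c_0$ from Lemma~\ref{le:escape}, put
$$A=(DC+1)^{1/4},\qquad c_1=\frac{c_0^4}{q},\qquad c_2=\frac{c_1}{12A^2},\qquad\epsilon=\frac{c_2}4,\qquad\epsilon'=\frac{\epsilon^2}{16B^4}.$$
Along even $k$, the map $\rho^{-k}\MM^k$ converges to the orthogonal projection on the eigenspaces of $\pm\rho$, whose range contains $Q$. So the matrices $W_k$ of (\ref{eq:W}) converge along even $k$ to a symmetric matrix $W$ with
\begin{equation}\label{eq:Wlim}
0\preceq W\preceq I,\qquad\zeta^\top W\zeta\ge\frac{\langle\zeta\zeta^\top,Q\rangle_F^2}{\|Q\|_F^2}\ge\frac1{q} .
\end{equation}
Choose $t\ge2$ so large that $B^2\|W_k-W\|\le\epsilon/2$ for all even $k\ge t$, and that on $\TT$,
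$$\PP\left(F_\infty([X_t\to o])\ge c_0\right)>4c_0,\qquad
\PP\left(\mathsf{Tr},\ [X_k\to o]\ne e_\infty\text{ for some }k\ge t\right)<\epsilon' .$$
Next choose $s$ such that $\PP(\mathsf{Tr},\ |X_{2t+s}|<t)<\epsilon'$. For expanders, require also that $B^2(16D^3/(h^2s))^{1/2}\le c_2/4$. Put $r=2(2t+s)$, and let $R$ be large, at least the $R_0$ given by Theorem~\ref{th:cv} for $r$ and $\epsilon$.

Call $e\in\vec E$ \emph{live} if it has a branch and $F_R(e)\ge c_0$. Give live branches a flow of strength exactly $c_0$, and the other branches the zero flow. By Lemma~\ref{le:census}(b), $\|z\|_4\le A$ w.o.p.

\emph{Step 2: the weights.}
Run the walk on $G_n$ from a uniform node, and write $\mathsf P$ and $\mathsf E$ for its law and expectation. Let $u,u',v',v$ be its positions at times $0$, $t$, $t+s$ and $2t+s$. Let $\mathcal B$ be the event that $[u'\to u]$ and $[v'\to v]$ are defined and live. Let $\mathcal A\subset\mathcal B$ be the event that, in addition,
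$$\dist(u,v)\ge t,\qquad[v\to u]=[u'\to u],\qquad[u\to v]=[v'\to v].$$
Both events are invariant under time reversal, and on them $\dist(u,v)$ is even.

By reversibility, $\mathsf P(\mathcal B\setminus\mathcal A)$ is at most twice the probability that $[u'\to u]$ is live and one of the first two conditions fails. As $n\to\infty$ this probability converges to its analogue on $\TT$. As $R\to\infty$, liveness becomes $F_\infty\ge c_0$, which implies $\mathsf{Tr}$. Thus we can fix $R$ such that, for large $n$,
\begin{equation}\label{eq:align}
\mathsf P(\mathcal B\setminus\mathcal A)\le4\epsilon',\qquad\mathsf P([u'\to u]\text{ is live})\ge4c_0 .
\end{equation}
For the first part of the theorem let $V'=V$. For the second let $V'$ be one of the parts given by Lemma~\ref{le:part}. In both cases we can ensure that
$$m:=\mathsf P([u'\to u]\text{ is live},\ u'\in V')\ge2c_0 .$$
Let $\omega_{ww'}=n\,\mathsf P(\mathcal A,\ u=w,\ v=w',\ u'\in V',\ v'\in V')$. These weights satisfy the conditions of Section~\ref{sec:cv}.

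\emph{Step 3: the meaning of $\Phi$.}
From here on, read $x_{[w\to w']}$ as $0$ unless $[w\to w']$ is defined and live. To each $x\in\RR^{\vec E}$ associate the function $g_x:V\to\RR^{q-1}$ given by
$$g_x(w)=\one\{w\in V'\}\sum_{w'}P^t(w,w')\,x_{[w\to w']}\,\varphi_{w'} ,$$
and let $\bar g_x$ be its average over $V$. We have $\mathsf E\,x_{[u'\to u]}^4\le\|x\|_4^4$, and so $\|g_x\|_2\le B\|x\|_4$. Write $J=\one\{u',v'\in V'\}\,x_{[u'\to u]}x_{[v'\to v]}$. Then
$$\Phi(x)=\mathsf E\left[\one_{\mathcal A}\,J\,\varphi_u^\top W_{\dist(u,v)}\varphi_v\right],\qquad
\langle g_x,P^sWg_x\rangle=\mathsf E\left[\one_{\mathcal B}\,J\,\varphi_u^\top W\varphi_v\right].$$
Since $\mathsf EJ^2\le\|x\|_4^4$, the choice of $t$ and (\ref{eq:align}) give
\begin{equation}\label{eq:Phi}
\left|\Phi(x)-\langle g_x,P^sWg_x\rangle\right|\le\epsilon\|x\|_4^2\quad\text{for all }x .
\end{equation}
The vector $\bar g_z$ is a local average, with mean $c_0m\zeta$ by Lemma~\ref{le:census}(a). Moreover $P^s$ dominates the projection on constants. By (\ref{eq:Wlim}), w.o.p.
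\begin{equation}\label{eq:signal}
\langle g_z,P^sWg_z\rangle\ge\bar g_z^\top W\bar g_z\ge c_1 .
\end{equation}

\emph{Step 4: the test.}
Let $\Lambda=\Psi-\Pen$. For a positive semidefinite matrix $X$ indexed by $\vec E$, let $\Lambda[X]$ be the mean of $\Lambda(x)$ when $x$ is a centred Gaussian vector with covariance $X$. This is linear in $X$. We solve, to accuracy $c_1/20$, the convex program
\begin{equation}\label{eq:sdp}
\text{maximize }\Lambda[X]\quad\text{subject to}\quad X\succeq0,\quad\frac1n\sum_eX_{ee}^2\le A^4 .
\end{equation}
For feasible $X$, the Gaussian vector satisfies $\EE\|x\|_4^4\le3A^4$.

Under $\PP_0$, Theorem~\ref{th:cv} gives $\Lambda(x)\le\epsilon\|x\|_4^2$ for all $x$, w.o.p. The value of (\ref{eq:sdp}) is then at most $\sqrt3\,\epsilon A^2<c_1/4$. Under $\PP$, w.o.p.\ $zz^\top$ is feasible, and Theorem~\ref{th:cv}, (\ref{eq:Phi}) and (\ref{eq:signal}) give
$$\Lambda(z)\ge c_1-2\epsilon A^2-2\epsilon\ge c_1/2 .$$
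Comparing the computed value with $c_1/3$ proves the first part of the theorem.

\emph{Step 5: reconstruction.}
Take a feasible $X$ with $\Lambda[X]\ge c_1/3$. For a Gaussian vector $x$ with covariance $X$, the variable $\Lambda(x)-c_2\|x\|_4^2$ has mean at least $c_1/6$. By (\ref{eq:mass}) it is at most $\rho^{-r}\|x\|_4^2$, so its positive part has a bounded second moment. It is therefore positive with probability bounded away from zero. Among $n$ independent samples we find, w.o.p., one for which it is positive. After scaling, $\|x\|_4=1$ and $\Lambda(x)>c_2$.

Inequalities (\ref{eq:cv}) and (\ref{eq:Phi}) hold for all vectors, hence for this one. With (\ref{eq:Wlim}) and Lemma~\ref{le:part}, applied to each coordinate of $g_x$, they give
$$\frac{c_2}2\le\langle g_x,P^sWg_x\rangle\le\langle g_x,P^sg_x\rangle
\le\|g_x\|_2\left(\|\Pi g_x\|_2+\|(I-\Pi)P^sg_x\|_2\right)\le B\|\Pi g_x\|_2+\frac{c_2}4 .$$
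Since $g_x$ is supported on the single part $V'$, we have $\|\Pi g_x\|_2^2=|\bar g_x|^2\,n/|V'|$. Thus $|\bar g_x|\ge c_3:=c_2/(4B\sqrt{D+1})$.

Now $\bar g_x=\frac1n\sum_wy_w\varphi_w$, where $y_w=\sum_{w'\in V'}P^t(w,w')\,x_{[w'\to w]}$ is computable and $\|y\|_2\le1$. Let $\tilde y$ be $y$ truncated to $[-b,b]$, with $b=2B/c_3$. Then $\|y-\tilde y\|_1\le1/b$, so $|\frac1n\sum_w\tilde y_w\varphi_w|\ge c_3/2$. Put each node $w$ in $S$ independently with probability $(1+\tilde y_w/b)/2$. Apply Hoeffding's inequality to this rounding and to $\frac1n\sum_w\varphi_w$. It shows that w.o.p.
$$\frac{c_3}{8b}\le\Big|\frac1n\sum_{w\in S}\varphi_w\Big|\le qB\,\ov(S),$$
which proves the second part.

\emph{Step 6: corrupted labels.}
Let the algorithms first replace each label, with a small probability $\delta'$, by an independent sample from $p$. This multiplies every $M_\ell$ by $1-\delta'$, so we can keep $\tau>1$. All label probabilities are now at least some $\mu_*>0$, and altering $k$ original labels alters at most $k$ new ones.

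Suppose that the procedure fails on the uncorrupted new labels with probability at most $e^{-c''n}$. Fix a set of $k$ edges, and condition on the types, the other new labels and the coins used in Steps 4 and 5. Every assignment of new labels to these edges has conditional probability at least $\mu_*^k$. So the probability that some assignment causes failure is at most $\mu_*^{-k}e^{-c''n}$. For $k=\lfloor cn\rfloor$ and $c$ small, summing over the at most $\binom{Dn}{k}$ sets of edges gives at most $e^{-cn}$.
\end{proof}

\section{Phase transition for two, three and four communities}\label{sec:sharp}

On $\TT$, consider the conditional law of $\sigma_o$ given the labelled $k$-ball and the types at depth $k$. Let $\Delta_k$ be its expected total variation distance from $\pi$. The labelled tree is \emph{non-reconstructible} if $\Delta_k\to0$. The following converse is a standard genie argument.

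\begin{proposition}\label{pr:conv}
If the labelled tree is non-reconstructible, then every estimator has $\EE\,\ov(S)\to0$. Moreover, every test whose error under $\PP_0$ is $e^{-\Omega(n)}$ has error $1-o(1)$ under $\PP$.
\end{proposition}

\begin{proof}
Fix a type $i$. Let $a_v$ be the conditional probability that $\sigma_v=i$, given the labels, the coins of the estimator and the types at distance at least $k$ from $v$. It depends only on the $k$-ball of $v$. The variables $\one\{v\in S\}(\one\{\sigma_v=i\}-a_v)$ are therefore orthogonal for nodes at distance at least $2k$, and their average tends to $0$ in $L^2$. Also $\frac1n\sum_v\EE|a_v-\pi_i|\le\Delta_k+o(1)$. Letting $k\to\infty$ proves the first claim.

By the chain rule, the relative entropy $\mathrm{KL}$ of the label law under $\PP$ with respect to $\PP_0$ is at most $\sum_{uv\in E}I(L_{uv};\mathcal F_{uv})$. Here $\mathcal F_{uv}$ consists of the other labels and the types at distance at least $k$ from both $u$ and $v$. When the neighbourhood of the edge is a tree, $\sigma_u$ and $\sigma_v$ are independent given $\mathcal F_{uv}$, and each has the posterior law determined by its own branch. A branch is less informative than the whole ball, and $p$ has full support. Hence $\mathrm{KL}/n=O(\Delta_k)+o(1)$ for every $k$, so $\mathrm{KL}=o(n)$. By data processing, a decision that has probability at most $e^{-cn}$ under $\PP_0$ has probability at most $(\mathrm{KL}+\log2)/(cn)=o(1)$ under $\PP$.
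\end{proof}

In \emph{synchronization} over a finite group, the types are uniform group elements. The label $L_{uv}$ equals $\sigma_u^{-1}\sigma_v$ with probability $\theta$, and is uniform otherwise. Each $M_\ell$ is then $\theta$ times an orthogonal matrix, so $\rho=\theta^2$.

\begin{corollary}\label{co:sharp}
Consider testing with exponentially small error on arbitrary $G_n$ as in Section~\ref{sec:model}, and reconstruction when the $G_n$ are also expanders.
\begin{enumerate}
\item For two equally likely communities and any labels, both tasks are feasible in polynomial time if $\tau>1$, and infeasible if $\tau<1$.
\item For synchronization over a group of order three or four on $d$-regular graphs, $d\ge3$, both tasks are feasible in polynomial time if $(d-1)\theta^2>1$, and infeasible otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main} and Proposition~\ref{pr:conv}, it suffices to check non-reconstructibility below the threshold.

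In the first case the $M_\ell$ are scalars. Given the labelled tree, the squared advantage in estimating the root from the types on a cutset $\mathcal C$ is at most $2\sum_{u\in\mathcal C}M_{ou}^2$ \cite[Theorem~1.3$'$]{EKPS}. As in \cite{HLM}, we average this over the labels and obtain $2\sum_{u\in\mathcal C}\rho^{|u|}$. If $\rho\,\br(\TT)<1$, the infimum over cutsets is zero by the max-flow min-cut theorem.

In the second case, multiply each $\sigma_u$ on the right by the inverse of the product of the labels from $o$ to $u$. Given the labels, this yields the symmetric $q$-state broadcast process with second eigenvalue $\theta$. For $q=3$ and $q=4$, that process is non-reconstructible on the $(d-1)$-ary tree when $(d-1)\theta^2\le1$, by the main theorems of the preprints \cite{OA3} and \cite{OA4}. Apply this to the $d$ subtrees of the root.
\end{proof}

\section{Concluding remarks}\label{sec:end}

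Sensitivity of belief propagation on a labelled tree is sufficient for efficient detection on every bounded-degree graph with that local limit, and for efficient reconstruction on every such expander. The randomness of the graph, on which earlier proofs at this threshold relied, can be dispensed with.

For general $q$ our condition is sufficient but not necessary. With five or more communities, exhaustive search can succeed below the Kesten--Stigum threshold on random graphs \cite{AS}, where this threshold is conjectured to be the limit of efficient algorithms \cite{DKMZ}. We do not know whether the information-theoretic threshold in that regime depends only on the local limit. Other open questions are the best overlap attainable in polynomial time with many communities, and the location of the threshold when the local limit is not a tree.

\end{document}
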